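# Smooth ETH Functions in Infinite Floquet Systems: a Characterization via Stability under Weak Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full Eigenstate Thermalization Hypothesis (ETH) is motivated by the principle that a weak perturbation should not affect the statistics of observables. In calculations, the perturbation is replaced by Haar rotations of nearby eigenstates, and these supply the free probability. We ask what the principle implies when nothing is random. We consider Floquet systems in the thermodynamic limit at infinite temperature, where the ETH functions are the Fourier transforms of the thermal free cumulants. We prove that they are smooth at all orders if and only if three conditions hold. The system is mixing, and its correlators reach plateaus faster than any power. The plateaus do not drift at the golden-rule rate under weak local perturbations. No nontrivial observable commutes with the whole far future or the whole far past. We also prove that, along a line of perturbations, stability in that direction is automatic at almost every coupling where the first condition holds. At those couplings, if the golden-rule rate is nonzero, decay of all four-point out-of-time-order correlators implies decay of all higher ones. An algebraic model shows that exceptional couplings occur.

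## I. Introduction

ETH explains thermalization through the statistics of observables in the energy eigenbasis [1]. Its extension to multi-point correlations, the full ETH, postulates one smooth function $F^{(n)}$ for each cyclic product of $n$ matrix elements [2]. These functions are the Fourier transforms of the thermal free cumulants [3]. Their smoothness therefore implies *long-time freeness*: the out-of-time-order correlators (OTOCs) of traceless observables decay at every order [4].

Long-time freeness has been derived in particular models, including Wigner matrices [5], dual-unitary circuits [6] and a circuit coupled to a random bath [7]. It has also been proposed as a definition of quantum chaos, stronger than the decay of the usual four-point OTOC [8].

The general argument for it is local rotational invariance [2, 9]. A weak perturbation mixes only nearby eigenstates, and it should leave the statistics of observables unchanged. Vallini, Foini and Pappalardi [10] modelled this mixing by independent Haar unitaries on small energy windows. They obtained the ETH functions as local free cumulants, together with corrections to their factorization. Their model has since been given a general Weingarten calculus [11] and a multi-trace extension [12].

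In these derivations, the non-crossing partitions come from the Haar average. The physical principle does not mention the Haar measure. In this work we ask whether **insensitivity to weak perturbations, with no randomness added, already forces free probability**. For rapidly relaxing Floquet systems we show that it does, unless some nontrivial observable commutes with the whole far future or far past.

### Motivation and main results

*a. A deterministic local rotation.* We work in the thermodynamic limit at infinite temperature. A Floquet system consists of:

- a von Neumann algebra $M\neq\mathbb C$ with a faithful normal tracial state $\langle\cdot\rangle$;
- a trace-preserving automorphism $\alpha$, with $A(t)=\alpha^t(A)$;
- a weakly dense unital $*$-subalgebra $\mathcal A=\alpha(\mathcal A)$ of *local observables*.

A time-periodic circuit on an infinite spin chain is the main example. We write $\mathcal A_0$ for the traceless part of $\mathcal A$, and $\|A\|_p=\langle|A|^p\rangle^{1/p}$.

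Let $V=V^\dagger\in\mathcal A_0$. Adding a kick of strength $\lambda$ to every period gives $\alpha_\lambda(A)=\alpha(e^{i\lambda V}Ae^{-i\lambda V})$, so that

$$
\alpha_\lambda^t(B)=W_t\,B(t)\,W_t^\dagger,\qquad W_t=e^{i\lambda V(1)}\cdots e^{i\lambda V(t)}. \tag{1}
$$

Since $\|\alpha(W_t)-W_t\|\le2|\lambda|\,\|V\|$, the unitary $W_t$ is approximately local in quasienergy. It takes the place of the block Haar unitary of Ref. [10]. We probe it with the OTOCs

$$
\Phi_\lambda(t)=\big\langle A_1\,\alpha_\lambda^t(B_1)\cdots A_k\,\alpha_\lambda^t(B_k)\big\rangle,\qquad A_j,B_j\in\mathcal A_0. \tag{2}
$$

*b. Four properties.* The symbol $O(d^{-\infty})$ denotes a bound $C_Nd^{-N}$ for every $N$. The constants may depend on the observables but never on the times.

Let $k_n$ be the free cumulants of $\langle\cdot\rangle$. The ETH functions

$$
F^{(n)}(\vec\omega)=\sum_{\vec t\in\mathbb Z^{n-1}}e^{-i\vec\omega\cdot\vec t}\;k_n\big(A_1(t_1),\dots,A_{n-1}(t_{n-1}),A_n\big) \tag{3}
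$$

always exist as distributions. They are the infinite-system form of the rescaled local free cumulants of Ref. [10].

**(E) Smooth ETH functions.** Every $F^{(n)}$ of local observables is $C^\infty$. Equivalently, $k_n(A_1(t_1),\dots,A_n(t_n))=O(d^{-\infty})$ with $d=\max|t_i-t_j|$.

**(R) Relaxation.** Local observables mix: $\langle A(t)B\rangle\to\langle A\rangle\langle B\rangle$. Moreover, suppose that the times in a correlator $\langle A_1(t_1)\cdots A_n(t_n)\rangle$ of local observables form an earlier and a later group, separated by a gap $d\ge1$. Then delaying the later group by any amount changes the correlator by $O(d^{-\infty})$.

**(S) Stability.** The system is *stable under $V$* if, for every OTOC (2),

$$
\lim_{\theta\to0}\ \theta^{-2}\limsup_{t\to\infty}\big|\Phi_{\theta/\sqrt t}(t)-\Phi_0(t)\big|=0. \tag{4}
$$

Property (S) is stability under every $V=V^\dagger\in\mathcal A_0$.

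**(N) Non-commutation.** Suppose $Z\in M$ satisfies $\|[Z,B(t)]\|_2\to0$ for all $B\in\mathcal A$ as $t\to+\infty$, or for all $B\in\mathcal A$ as $t\to-\infty$. Then $Z$ is a scalar.

Property (R) says that the OTOCs have plateaus, but does not fix their values for $k\ge2$. Property (S) is a weak form of the principle behind local rotational invariance. It holds, for instance, if $\Phi_\lambda(t)\to\Phi_0(t)$ as $\lambda\to0$ uniformly in $t$.

*c. Main results.*

**Theorem 1.** *A Floquet system satisfies (E) if and only if it satisfies (R), (S) and (N).*

Under (R), the golden-rule rate $\Gamma_V=\sum_{h\in\mathbb Z}\langle VV(h)\rangle$ is finite. We say that *the four-point OTOCs decay* if $\Phi_0(t)\to0$ for $k=2$ and all $A_j,B_j\in\mathcal A_0$.

**Theorem 2.** *Fix one $V=V^\dagger\in\mathcal A_0$.*

*(a) Suppose that (R) holds, the four-point OTOCs decay, $\Gamma_V\ne0$, and the system is stable under $V$. Then (E) holds.*

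*(b) Suppose that $\mathcal A$ has countable dimension and contains every $e^{i\lambda V}$, as in a spin chain. Then, for Lebesgue-almost every $\lambda$, if $\alpha_\lambda$ satisfies (R), it is stable under $V$. At such $\lambda$, the other three hypotheses of (a), imposed on $\alpha_\lambda$, imply (E) for $\alpha_\lambda$.*

These statements concern the functions (3). They say nothing about individual matrix elements or finite-size corrections.

*The simplest example.* The mechanism is visible at second order in $\lambda$. The OTOC (2) contains $2k$ factors $W_t^{\pm1}$. Taking both powers of $V$ from the same factor damps the plateau by $1-k\Gamma_V\lambda^2t$. Stability requires the terms linking different factors to cancel this damping.

If observables at distant times commute, the cancellation is exact. If they are free, the linking terms and the plateau both vanish. Theorem 1 shows that, under (R) and (N), only the second possibility can occur for all $V$ at once.

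*d. Strategy of the paper.* The linking terms have two more operators than the original OTOC, so the stability equations do not close. We close them by reflecting a product of operators onto its adjoint and then shortening the result with the Cauchy–Schwarz inequality.

Several ideas are borrowed. Haag, Kastler and Trych-Pohlmeyer derived the KMS condition from stability in asymptotically abelian systems [13]. Their condition is of first order and constrains a state, while ours is of second order and constrains OTOCs. The damping term is that of Voiculescu's liberation process [14]. The alternative between commuting and free recalls Speicher's classification of universal products [15], although we assume no universal rule for mixed moments. The shortening step is a version of the van der Corput argument of ergodic theory [16].

### Paper's structure

Section II introduces the algebra of plateaus, and Sec. III turns stability into an identity on it. Section IV treats the four-point OTOC, and Sec. V all orders. Section VI proves Theorem 2(b). Section VII tests the hypotheses in solvable models, and Sec. VIII concludes. Two derivations are given in the appendices.

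## II. The Late-Time Algebra

We assume (R) from here on, unless stated otherwise.

*a. Plateaus.* Let $\mathcal P$ be the algebra of non-commutative polynomials in two copies $A^-,A^+$ of the local observables, that is, the unital free product $\mathcal A*\mathcal A$. For $x\in\mathcal P$, let $x_t$ be obtained by substituting $A^-\to A$ and $A^+\to A(t)$. By (R), the limit

$$
\varphi(x)=\lim_{t\to\infty}\langle x_t\rangle
$$

exists, and it is a tracial state. Since $\sup_t\|x_t\|<\infty$, the GNS construction gives a von Neumann algebra $\mathcal M$ with faithful normal trace $\varphi$. It is generated by two copies $M^\pm$ of $M$.

Weak limits of elements are taken in $L^2(\mathcal M)$. Mixing says that $u(s)^\pm\to\langle u\rangle$ weakly as $|s|\to\infty$. The words "by density" refer to norm-bounded approximation in $\|\cdot\|_2$ by local observables, which Kaplansky's theorem provides.

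*b. Words.* A *letter* is an element $A^\pm$ with $A\in\mathcal A_0$. A *word* is a nonempty product of letters with alternating signs. It is *cyclic* if its length is even. The plateau of (2) is $\varphi(w)$ for $w=A_1^-B_1^+\cdots A_k^-B_k^+$. The two copies are free exactly when all words have trace zero.

**Lemma 1.** *Let $X$ and $Y$ be products of time-evolved local observables. Suppose the times in $X$ lie in an interval $J$, and those in $Y$ are at distance at least $d$ from $J$. Then $\langle XY\rangle=\langle X\rangle\langle Y\rangle+O(d^{-\infty})$.*

*Proof.* Form $y\in\mathcal P$ from $Y$ by giving the sign $-$ to the factors before $J$ and $+$ to those after $J$. Widening the gaps on both sides of $J$ gives $\langle XY\rangle=\varphi(X(s)^-y)+O(d^{-\infty})$ for every $s\ge0$. Likewise $\langle Y\rangle=\varphi(y)+O(d^{-\infty})$. Now let $s\to\infty$. ∎

*c. Insertions at intermediate times.* For local $u,u'$ and $x,y\in\mathcal P$, the correlator $\langle u(s)\,x_t\,u'(s)\,y_t\rangle$ converges as $s$ and $t-s$ tend jointly to infinity. Taking the two limits in either order, we obtain

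$$
T_{u,u'}x:=\operatorname*{w-lim}_{s\to\infty}\,u(s)^-x\,u'(s)^-=\operatorname*{w-lim}_{s\to\infty}\,u(-s)^+x\,u'(-s)^+. \tag{5}
$$

By density, this holds for all $u,u'\in M$ and $x\in L^2(\mathcal M)$.

The map $T_{u,u'}$ has norm at most $\|u\|\|u'\|$ on both $L^2(\mathcal M)$ and $\mathcal M$. It preserves $M^-$ by the first formula and $M^+$ by the second. Its Hilbert-space adjoint is $T_{u^\dagger,u'^\dagger}$, and

$$
\begin{gathered}
T_{u,1}=T_{1,u}=\langle u\rangle\,\mathrm{id},\qquad T_{u,u'}1=\langle uu'\rangle,\\
\varphi(T_{u,u'}(x)\,y)=\varphi(T_{u',u}(y)\,x),\qquad (T_{u,u'}x)^\dagger=T_{u'^\dagger,u^\dagger}x^\dagger .
\end{gathered} \tag{6}
$$

The same exchange of limits in $\langle u(s)v(s+r)\,x_t\,v'(s+r)u'(s)\,y_t\rangle$, which has three gaps, gives

$$
T_{u,u'}T_{v,v'}=\operatorname*{w-lim}_{r\to\infty}\,T_{u\,v(r),\;v'(r)\,u'} . \tag{7}
$$

We abbreviate $T_h^u=T_{u,\,u^\dagger(h)}$. We call $x\in\mathcal M$ **null** if $T_{u,u'}x=0$ for all traceless $u,u'\in M$.

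## III. The Stability Identity

Let $w=c_1\cdots c_{2k}$ be a cyclic word. Cutting it after the letters $p\neq q$ produces two arcs, $x_{pq}=c_{p+1}\cdots c_q$ and $x_{qp}$, with indices modulo $2k$. For an operator $T$ on $L^2(\mathcal M)$, define

$$
\mathcal D_w[T]=2k\,\varphi(T1)\,\varphi(w)+\sum_{p\ne q}(-1)^{p+q}\,\varphi\big(T(x_{pq})\,x_{qp}\big). \tag{8}
$$

The *drift* of $w$ under $V$ is $\mathcal D_V(w)=\sum_h\mathcal D_w[T_h^V]$. The sum converges because Lemma 1, applied before the limit (5), gives

$$
\varphi(T_h^V(x)\,y)=O(|h|^{-\infty}),\qquad x,y\in\mathcal P. \tag{9}
$$

This bound is uniform when the observables in $x$ and $y$ are evolved by arbitrary times.

**Lemma 2.** *For each OTOC (2), with cyclic word $w$, there is a constant $C$ such that, for $|\theta|\le1$,*

$$
\limsup_{t\to\infty}\Big|\Phi_{\theta/\sqrt t}(t)-\Phi_0(t)+\tfrac12\theta^2\,\mathcal D_V(w)\Big|\le C|\theta|^3. \tag{10}
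$$

The proof is in App. A. It follows that stability under $V$ is equivalent to the identity

$$
2k\,\Gamma_V\,\varphi(w)=-\sum_{p\ne q}(-1)^{p+q}\sum_h\varphi\big(T_h^V(x_{pq})\,x_{qp}\big) \tag{11}
$$

for all cyclic words. By (6), a cut contributes nothing if either of its arcs is null.

When (11) holds for every $V$, it can be averaged over perturbations. Appendix B proves the following.

**Lemma 3.** *There is a trace-preserving conditional expectation $P$ from $\mathcal M$ onto a von Neumann subalgebra such that:*

*(a) $P$ annihilates every null element;*

*(b) if (N) holds, then $P(c)=\varphi(c)$ for all $c\in M^-\cup M^+$;*

*(c) if (S) holds, then $\mathcal D_w[P]=0$ for every cyclic word $w$.*

*Moreover, some $V=V^\dagger\in\mathcal A_0$ has $\Gamma_V\neq0$.*

## IV. The Four-Point OTOC

### A. Reflection and shortening

**Lemma 4.** *If $\varphi(T_{u,u'}(x)\,x^\dagger)=0$ for all $u,u'\in\mathcal A_0$, then $x$ is null.*

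*Proof.* By (6) and density, $\varphi(T_{u,u'}(x)x^\dagger)=\langle u\rangle\langle u'\rangle\|x\|_2^2$ for all $u,u'\in M$. For traceless $u,u'$, Eq. (7) and mixing then give

$$
\|T_{u,u'}x\|_2^2=\lim_{r\to\infty}\langle u^\dagger u(r)\rangle\,\langle u'(r)u'^\dagger\rangle\,\|x\|_2^2=0.\qquad∎
$$

For a word $x=c_1\cdots c_m$ with $m\ge2$, the quantity in Lemma 4 is a limit of plateaus. Let $u_s=u(s)^-$ if $c_1\in M^-$, and $u_s=u(-s)^+$ otherwise. Define $u'_s$ in the same way. Write $c^\circ=c-\varphi(c)$ and $e_s=(c_1^\dagger u_sc_1)^\circ$. By (5),

$$
\varphi(T_{u,u'}(x)\,x^\dagger)=\lim_{s\to\infty}\varphi(w_s), \tag{12}
$$

where

$$
w_s=\begin{cases}
e_s\,c_2\cdots c_{m-1}\,(c_mu'_sc_m^\dagger)^\circ\,c_{m-1}^\dagger\cdots c_2^\dagger,& m\text{ odd},\\[2pt]
e_s\,c_2\cdots c_m\;u'_s\;c_m^\dagger\cdots c_2^\dagger,& m\text{ even}.
\end{cases} \tag{13}
$$

The subtracted traces vanish in the limit, by mixing. The cyclic word $w_s$ has length $2m-2$ for odd $m$ and $2m$ for even $m$. Its letters $e_s$ and $u'_s$ are bounded and tend weakly to zero. The next lemma exploits this.

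**Lemma 5.** *Let $e_n$ be a bounded sequence of letters of one sign that tends weakly to zero. Let $y,y'\in\mathcal M$.*

*(a) If (N) holds, then $\|P(e_ny')\|_2\to0$.*

*(b) Suppose $yey^\dagger$ is null for every letter $e$ of that sign. Then $\|T_{u,u'}(ye_ny')\|_2\to0$ for all traceless $u,u'$.*

Taking adjoints gives the mirror statements, with the roles of the two sides of $e_n$ exchanged.

*Proof.* Let $\xi_n$ be the element whose norm is in question. It is bounded in operator norm. We have

$$
\|\xi_n\|_2^2=\lim_{r\to\infty}\varphi(\zeta_{n,r}\,y_r). \tag{14}
$$

In case (a), $\zeta_{n,r}=\xi_n^\dagger e_n$ and $y_r=y'$. In case (b), $\zeta_{n,r}=\xi_n^\dagger u(r)^-ye_n$ and $y_r=y'u'(r)^-$. In the two cases, $\lim_r\varphi(\zeta_{n,r}\zeta_{l,r}^\dagger)$ equals respectively

$$
\varphi\big(P(e_ne_l^\dagger)\,\xi_l\xi_n^\dagger\big)\qquad\text{and}\qquad\varphi\big(T_{u,u^\dagger}(ye_ne_l^\dagger y^\dagger)\,\xi_l\xi_n^\dagger\big).
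$$

The traceless part of $e_ne_l^\dagger$ drops out, by Lemma 3(b) or by hypothesis. Both expressions are therefore bounded by $C|\varphi(e_ne_l^\dagger)|$.

Suppose $\|\xi_n\|_2\ge\eta>0$ for infinitely many $n$. By weak convergence, we can choose $N$ of these indices with $|\varphi(e_ne_l^\dagger)|\le1/N$ for $n\ne l$. Average (14) over them and apply Cauchy–Schwarz. This gives $\eta^2\le C'N^{-1/2}$, which fails for large $N$. ∎

### B. From non-commutation to decay

**Proposition 6.** *Properties (R), (S) and (N) imply that the four-point OTOCs decay.*

*Proof.* Apply Lemma 3(c) to a cyclic word of length four. We have $\varphi(P(x)y)=\varphi(xP(y))$, so by Lemma 3(b) the cuts that isolate one letter vanish. What remains is

$$
2\varphi(c_1c_2c_3c_4)=-\varphi\big(P(c_1c_2)\,c_3c_4\big)-\varphi\big(P(c_2c_3)\,c_4c_1\big). \tag{15}
$$

Take a word $x=ab$ of length two, and apply (15) to its reflected word $w_s=e_s\,b\,u'_s\,b^\dagger$. By Lemma 5(a), both $P(e_sb)$ and $P(bu_s')$ tend to zero, so $\varphi(w_s)\to0$. By (12) and Lemma 4, $x$ is null.

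By Lemma 3(a), $P$ therefore annihilates all words of length two. Hence the right-hand side of (15) always vanishes. ∎

## V. Higher Orders

**Proposition 7.** *Under the hypotheses of Theorem 2(a), every word is null and has trace zero.*

*Proof.* We prove nullity by induction on the length $m$. For a letter $x=A^\pm$, Eq. (5) expresses $\varphi(T_{u,u'}(x)x^\dagger)$ as the plateau of a four-point OTOC. This plateau vanishes, so Lemma 4 settles $m=1$.

Let $m\ge2$, and suppose all shorter words are null. In a cyclic word of length less than $2m$, every cut has an arc shorter than $m$. Since $\Gamma_V\ne0$, Eq. (11) shows that

$$
\varphi(w)=0\quad\text{for cyclic words of length less than }2m. \tag{16}
$$

Let $x$ have length $m$. By (12) and Lemma 4, it suffices to prove that $\varphi(w_s)\to0$.

If $m$ is odd, $w_s$ has length $2m-2$, and (16) applies.

If $m$ is even, apply (11) to $w_s$. Only cuts into two arcs of length $m$ can contribute. The letters $e_s$ and $u'_s$ are antipodal in $w_s$, so each such arc contains exactly one of them. Call this letter $f_s$. The arc then has the form $yf_sy'$, where $y$ and $y'$ do not depend on $s$ and may be empty.

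The lengths of $y$ and $y'$ add up to the odd number $m-1$. One of them, say that of $y$, is therefore at most $m/2-1$. For any letter $e$ with the sign of $f_s$, the word $yey^\dagger$ has length at most $m-1$, so it is null. Lemma 5(b) gives

$$
\|T_h^V(yf_sy')\|_2\to0\qquad\text{for each }h.
$$

If $y'$ is the shorter side, we use the mirror statement. The bound (9) is uniform in $s$, so we may sum over $h$. Thus $\varphi(w_s)\to0$, which completes the induction.

By (16), all cyclic words have trace zero. For a word of odd length at least three, use cyclicity to multiply the last letter into the first. Splitting their product into a scalar and a letter reduces the trace to traces of shorter words. ∎

*Proof of Theorem 2(a).* By Proposition 7, the two copies of $\mathcal A$ are free. Their mixed free cumulants therefore vanish [17, Lecture 11].

A set of $n$ times with spread $d$ has a gap of at least $d/(n-1)$. The cumulant $k_n$ is a polynomial in correlators. By (R), it changes by $O(d^{-\infty})$ when the times after that gap are sent to infinity. The limit is a mixed cumulant, hence zero. This is (E). ∎

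*Proof of Theorem 1.* Assume (R), (S) and (N). The four-point OTOCs decay by Proposition 6, and Lemma 3 supplies a $V$ with $\Gamma_V\ne0$. Theorem 2(a) gives (E).

Conversely, assume only (E). Mixing is the case $n=2$. Expand a correlator as a sum of products of free cumulants. When a gap $d$ is widened, cumulants lying on one side of it do not change, and those straddling it are $O(d^{-\infty})$. This proves (R), and it shows that all words have trace zero.

In particular, $\|[Z,B(t)]\|_2^2\to2\|Z\|_2^2\|B\|_2^2$ as $t\to\pm\infty$ for $Z,B\in\mathcal A_0$. By density this extends to traceless $Z\in M$, which proves (N).

Finally, letters are null, as in the first step of Proposition 7. Longer words are null by (12) and Lemma 4. Both sides of (11) therefore vanish, which proves (S). ∎

## VI. Averages over Small Coupling Windows

A nonzero drift makes $\Phi_\lambda(t)$ vary on the shrinking scale $t^{-1/2}$ in the coupling. This is incompatible with convergence on a set of couplings of positive measure.

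*Proof of Theorem 2(b).* Here $\alpha$ itself need not satisfy (R). Fix an OTOC, and let $\Lambda$ be the Borel set of couplings at which $\lim_t\Phi_\lambda(t)$ exists. The bounded functions $g_t(\lambda)=\mathbf 1_\Lambda(\lambda)\Phi_\lambda(t)$ converge pointwise, hence in $L^1_{\rm loc}$.

Fix $0<\theta\le1$ and put $\delta=\theta/\sqrt t$. For $\lambda\in\Lambda$,

$$
|\Phi_{\lambda+\delta}(t)-\Phi_\lambda(t)|\le|g_t(\lambda+\delta)-g_t(\lambda)|+C\,|\mathbf 1_\Lambda(\lambda+\delta)-\mathbf 1_\Lambda(\lambda)|.
$$

The right-hand side tends to zero in $L^1_{\rm loc}$, by continuity of translations. By Fatou's lemma, the left-hand side has lower limit zero for almost every $\lambda\in\Lambda$.

Discard the exceptional null sets for all $\theta=1/j$ and all OTOCs built from a countable basis of $\mathcal A_0$. Suppose that $\alpha_\lambda$ satisfies (R) at a remaining coupling. Then $\lambda$ belongs to every $\Lambda$.

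Since $(\alpha_\lambda)_\delta=\alpha_{\lambda+\delta}$, Lemma 2 applied to $\alpha_\lambda$ bounds the drift of each of these OTOCs by $2C/j$, for all $j$. So these drifts vanish. By multilinearity, all drifts under $V$ vanish. ∎

## VII. Tests in Solvable Floquet Models

*a. The free shift.* Let $G$ be the free product of groups of order two, with generators $g_j$, $j\in\mathbb Z$. Let $\mathcal A$ be its group algebra, with the trace $\langle g\rangle=\delta_{g,e}$, and let $\alpha(g_j)=g_{j+1}$. Disjoint sets of generators are free, so every cumulant vanishes once the times are sufficiently spread. All four properties hold.

*b. The shift of a spin chain.* Let $\alpha$ translate an infinite chain by one site. Property (R) holds, and (N) and (E) fail. Here $T_h^V=\langle VV(h)\rangle\,\mathrm{id}$, so

$$
\mathcal D_V(w)=\Gamma_V\,\varphi(w)\Big(\sum_{p=1}^{2k}(-1)^p\Big)^2=0 .
$$

Thus (S) holds, and (N) cannot be dropped from Theorem 1.

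*c. Scrambling to a finite order.* Shifts on group algebras are a known source of counterexamples in non-commutative ergodic theory [18]. Fix $m\ge5$, and replace $G$ in the first model by the Coxeter group

$$
G_m=\big\langle\, g_j,\ j\in\mathbb Z\ \big|\ g_j^2=e,\ \ (g_ig_j)^m=e\ \text{ for }i\ne j\,\big\rangle .
$$

We claim that every OTOC with $2k<m$ vanishes for large $t$. It suffices to consider a product of $2k$ nontrivial group elements, taken alternately from the subgroups generated by two disjoint sets of generators. Write each factor as a reduced expression in its own generators.

By Tits' theorem [19, Thm. 3.3.1], a non-reduced expression can be brought to one with two equal adjacent generators by braid moves. Such a move replaces an alternating string $g_ig_jg_i\cdots$ of length $m$ by $g_jg_ig_j\cdots$.

A move involving both sets would span $m$ factors, which is impossible. Every other move acts inside one factor and keeps it reduced. So the product is nontrivial and has trace zero, as claimed.

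In particular, the system mixes and its four-point OTOCs decay. This gives (N), as in Sec. V. Widening a sufficiently large gap only relabels the generators involved, so (R) holds. However,

$$
\big\langle(g_0\,g_0(t))^m\big\rangle=1\qquad\text{for all }t,
$$

so (E) fails. Hence (S) cannot be dropped from Theorem 1.

For $V=g_0$ we have $\Gamma_V=1$, so $\lambda=0$ is an exceptional coupling in Theorem 2(b). Since $m$ is arbitrary, no finite order of OTOC decay can replace stability.

## VIII. Conclusions and Perspectives

For rapidly relaxing Floquet systems satisfying (N), the Haar rotations of the local invariance model are not needed to obtain smooth ETH functions. The absence of golden-rule drift under deterministic kicks is both necessary and sufficient.

### Applications of our results

- *Saturation of commutators.* Assume (R) and (S). Suppose that, for some $c>0$ and all $A,B\in\mathcal A_0$, we have $\lim_t\|[A,B(t)]\|_2^2\ge c\|A\|_2^2\|B\|_2^2$. Then (N) holds by density. By Theorem 1, the limit is exactly $2\|A\|_2^2\|B\|_2^2$.

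- *Fragile plateaus.* Assume (R) and (N), and suppose some OTOC has a nonzero plateau. By Theorem 1 and Lemma 2, there is a local kick that changes some OTOC by a fixed amount at times of order $\lambda^{-2}$, however small $\lambda$ is.

- *Random Floquet circuits.* Consider a brickwork circuit on an infinite chain, with independent Haar gates repeated in time. Let $V$ be supported on one gate of the last layer. The kick preserves the law of the circuit. By Fubini's theorem and Theorem 2, it is almost surely true that (R), decay of the four-point OTOCs and $\Gamma_V\ne0$ together imply (E).

### New directions

Property (R) is a hypothesis on all orders. It is necessary for (E), but we have not verified it for any chaotic lattice model. Hamiltonian systems have hydrodynamic tails and would require a weaker form of it. Finite temperature would require a non-tracial version of the argument. It also remains open whether stability determines the finite-size corrections found in Ref. [10].

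## Appendix A: Derivation of the drift

We prove Lemma 2 by a dyadic argument of the kind used in rough path theory [20]. For an interval $I$ of integers, let $W_I$ be the product (1) over $s\in I$. Define the anti-Hermitian operators

$$
X_I=i\lambda\sum_{s\in I}V(s),\qquad Y_I=-\frac{\lambda^2}2\sum_{\substack{s,s'\in I\\ s<s'}}[V(s),V(s')].
$$

Put $Q_I=e^{X_I}e^{Y_I}$ and $\eta_I=|\lambda||I|^{1/2}$, and suppose that $\eta_I\le1$.

*Moments.* Given four times in $I$, let $d$ be the largest distance from one of them to the set of the other three. By Lemma 1, the corresponding four-point function of $V$ is at most $C(1+d)^{-4}$ in modulus. There are at most $C|I|^2(1+d)^2$ quadruples with a given $d$. Summing, we get

$$
\|X_I\|_4\le C\eta_I,\qquad\|Y_I\|_2\le C\eta_I^2. \tag{A1}
$$

*Expansion.* Consider a product of a fixed number of uniformly bounded operators and unitaries $e^{\pm aX}$, $e^{\pm bY}$, where all $X,Y$ obey (A1) with a common $\eta$. For real $a,b$, Hölder's inequality bounds its derivatives $\partial_a^3$, $\partial_a\partial_b$ and $\partial_b^2$ by $C\eta^3$ in $\|\cdot\|_1$. At $a=b=1$, the product therefore equals its second-order expansion up to $O(\eta^3)$, where $X$ has order one and $Y$ has order two.

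*Halving.* Split $I$ into consecutive halves $I'$ and $I''$. Then

$$
X_I=X_{I'}+X_{I''},\qquad Y_I=Y_{I'}+Y_{I''}+\tfrac12[X_{I'},X_{I''}].
$$

So $Q_{I'}Q_{I''}$ and $Q_I$ agree to second order. By unitarity,

$$
\|W_I-Q_I\|_1\le\|W_{I'}-Q_{I'}\|_1+\|W_{I''}-Q_{I''}\|_1+C\eta_I^3 .
$$

We have $W_I=Q_I$ when $|I|=1$, and $\eta_{I'}^3+\eta_{I''}^3\le\sqrt{2/3}\,\eta_I^3$. Induction gives $\|W_I-Q_I\|_1\le C'\eta_I^3$.

*The limit.* Take $I=\{1,\dots,t\}$ and $\lambda=\theta/\sqrt t$. In (2), replace $W_t$ by $Q_I$ and expand to second order. The error is $O(|\theta|^3)$, uniformly in $t$. By Lemma 1, the terms linear in $X_I$ are $O(\lambda)$, and so they vanish in the limit.

For the other terms we use that, for bounded $f$ and $x,y\in\mathcal P$,

$$
\frac1t\sum_{s,s'=1}^tf(s'-s)\,\langle V(s)\,x_t\,V(s')\,y_t\rangle\ \longrightarrow\ \sum_hf(h)\,\varphi(T_h^V(x)\,y). \tag{A2}
$$

For fixed $h=s'-s$, this follows from the joint limit that defines (5). To control large $h$, let $e$ be the larger of the distances of $s$ and $s'$ from $\{0,t\}$. Lemma 1 bounds the summand by $C(1+|h|)^{-3}+C(1+e)^{-3}$. The terms with $|h|>H$ thus contribute $O(H^{-2})+O(1/t)$, which proves (A2).

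The terms containing $Y_I$ correspond to $x=1$ and $f=\mathrm{sgn}$. They vanish in the limit, because $\langle VV(h)\rangle$ is even in $h$.

Each of the $2k$ terms containing $X_I^2/2$ gives $-\tfrac12\theta^2\Gamma_V\varphi(w)$. Two factors $X_I$ at distinct positions $p,q$ carry the sign $(-1)^{p+q}$, since $W_t$ and $W_t^\dagger$ alternate. They give $-\tfrac12\theta^2$ times the second sum in (8), evaluated at $T_h^V$ and summed over $h$. This proves (10). ∎

## Appendix B: Averaging over perturbations

We prove Lemma 3.

*Construction of $P$.* Let $\mathcal K$ be the weakly closed convex hull of the operators $\bigoplus_{h\in\mathbb Z}T_h^u$, with $u\in M$ unitary. By (7) and the separate weak continuity of multiplication, $\mathcal K$ is a semigroup of contractions.

The Alaoglu–Birkhoff theorem [21] states that the closed convex hull of a semigroup of Hilbert-space contractions contains the orthogonal projection onto its common fixed vectors. Thus $\bigoplus_hP_h\in\mathcal K$, where $P_h$ projects onto the space $\mathcal Z_h$ fixed by all these $T_h^u$. In particular, $P_h$ contracts the operator norm and preserves $M^-$ and $M^+$.

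Weak convergence with conserved norm is norm convergence. Hence $z\in\mathcal Z_h$ if and only if

$$
\|u(s)^-z-z\,u(s+h)^-\|_2\to0\quad\text{as }s\to+\infty,\ \text{ for all }u\in M. \tag{B1}
$$

The same criterion holds with the sign $+$ and $s\to-\infty$.

Bounded elements are dense in $\mathcal Z_h$. By (B1), they satisfy $\mathcal Z_h\mathcal Z_{h'}\subset\mathcal Z_{h+h'}$ and $\mathcal Z_h^\dagger=\mathcal Z_{-h}$. For $z\in\mathcal Z_h$ and unitary $u$,

$$
\varphi(z)=\varphi(T_h^uz)=\langle u^\dagger(h)\,u\rangle\,\varphi(z).
$$

If $h\ne0$, mixing provides a unitary with $u(h)\ne u$, and so $\varphi(z)=0$. The spaces $\mathcal Z_h$ are therefore mutually orthogonal. Their bounded elements span a unital $*$-algebra, so $P=\sum_hP_h$ is a trace-preserving conditional expectation.

*Part (a).* Fix $v\in\mathcal A_0$ with $\|v\|_2=1$. By (B1) and mixing, $T_h^{v^\dagger}z=z$ on $\mathcal Z_h$. Taking adjoints,

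$$
P_hT_h^v=P_h. \tag{B2}
$$

So each $P_h$ annihilates null elements.

*Part (b).* By (B1) and (N), the space $M^\pm\cap\mathcal Z_0$ consists of scalars. Suppose that $Z^\pm\in\mathcal Z_h$ with $Z\in M$ and $h\neq0$. By (B1), $Z(n)^\pm\in\mathcal Z_h$ as well, so $ZZ(n)^\dagger$ is a scalar for every $n$.

The case $n=0$ shows that $Z$ is a multiple of a unitary. Hence $|\langle ZZ(n)^\dagger\rangle|=\|Z\|_2^2$ for all $n$. By mixing, the left-hand side tends to $|\langle Z\rangle|^2=0$. So $Z=0$. Since each $P_h$ preserves $M^\pm$, part (b) follows.

*Part (c) and the last claim.* Let $\ell(T)$ be either $\mathcal D_w[T]$ or $\varphi(T1)$. We prove the implication

$$
\sum_h\ell(T_h^V)=0\ \text{ for all }V=V^\dagger\in\mathcal A_0\quad\Longrightarrow\quad\ell(P)=0. \tag{B3}
$$

The first choice of $\ell$ gives (c). The second shows that the rates $\Gamma_V$ cannot all vanish, since $\varphi(P1)=1$.

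By (6), the bilinear form $\sum_h\ell(T_{V,V'(h)})$ on $\mathcal A_0$ is symmetric. By polarization, the hypothesis of (B3) therefore extends to all $V\in\mathcal A_0$. We apply it to $V_r=u\,v(r)-\langle u\,v(r)\rangle$, with $u\in\mathcal A$ and $r\ge1$. By (6) and (7),

$$
T_h^{V_r}=T_h^{u\,v(r)}-|\langle u\,v(r)\rangle|^2\,\mathrm{id}\ \longrightarrow\ T_h^uT_h^v\quad\text{weakly as }r\to\infty.
$$

To exchange this limit with the sum over $h$, we show that

$$
\varphi(T_h^{V_r}(x)\,y)=O(|h|^{-\infty})\quad\text{uniformly in }r,\qquad x,y\in\mathcal P. \tag{B4}
$$

The relevant correlator is $\langle u(s)v(s+r)\,x_t\,v^\dagger(s+r+h)u^\dagger(s+h)\,y_t\rangle$, with $s$ and $t-s$ large. There are two cases.

- If $0<|h|\le2r$, the later of $v$ and $v^\dagger$ is at distance at least $|h|/2$ from all other factors. By Lemma 1, the correlator is $O(|h|^{-\infty})$. The subtracted term is $O(r^{-\infty})$, which is also $O(|h|^{-\infty})$.
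- If $|h|>2r$, the block $u(s)v(s+r)$ is at distance at least $|h|/2$ from all other factors. Lemma 1 factorizes the correlator up to $O(|h|^{-\infty})$. In the limit, the factorized part cancels the subtracted term.

This proves (B4), and hence $\sum_h\ell(T_h^uT_h^v)=0$ for all $u\in\mathcal A$.

Taking $u=v^\dagger$ and $y=x^\dagger$ in (B4), and letting $r\to\infty$, also gives $\|T_h^vx\|_2=O(|h|^{-\infty})$. The functional

$$
\bigoplus_hS_h\ \longmapsto\ \sum_h\ell(S_hT_h^v)
$$

is therefore weakly continuous on bounded sets. It vanishes at $\bigoplus_hT_h^u$ for $u\in\mathcal A$, hence for $u\in M$ by density, and hence on $\mathcal K$. Evaluating it at $\bigoplus_hP_h$ and using (B2), we obtain $\ell(P)=0$. ∎
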